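# Optimal Convergence Rates for Convex Tikhonov Regularisation of Piecewise Constant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately Tikhonov regularisation can recover piecewise constant functions if the convex regularisation functional may be chosen freely. The data term is the squared Hilbert space norm in which the noise level $\delta$ is measured, the parameter is chosen a priori, and $A^*A$ is a Fourier multiplier of the type $|\xi|^{-2s}$. On a compact, non-degenerate, finite dimensional family of smooth shapes that includes small translations, the problem is Lipschitz stable in $L^1$. Nevertheless, the best worst case $L^1$ error over all convex functionals is of order $\delta$ if and only if $|s-1|>1/2$. Its exact order is $\delta\sqrt{\log(1/\delta)}$ for $s=1/2$ and $s=3/2$, and $\delta^{2/(3-2|s-1|)}$ in between. In this setting no convex functional yields a linear rate for the X-ray transform, or a better rate than $\delta^{2/3}$ for the Radon transform in three dimensions, even if the object is known to be a ball. For $s\le 1$ and smooth, separated edges, the total variation attains the optimal order among all convex functionals.

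## 1 Introduction

The standard way of building prior knowledge into the solution of an ill-posed linear equation $Ax=y$ from data with $\|y^\delta-y\|\le\delta$ is to minimise

$$\mathcal T_{\alpha,y^\delta}(x):=\tfrac12\|Ax-y^\delta\|^2+\alpha\mathcal R(x) \tag{1}$$

with a convex functional $\mathcal R$. For the squared Hilbert space norm, the convergence rate saturates at $\delta^{2/3}$ (see [16]). For sparse solutions and the $\ell^1$ norm, the linear rate $O(\delta)$ is possible (see [10]). Grasmair [9] derived linear rates for a large class of positively homogeneous functionals, including the discrete total variation, and observed that his method does not reach the total variation on a continuous domain. In finite dimensions, linear rates have since been characterised in [17].

Piecewise constant functions are the continuous counterpart of vectors with a sparse gradient. For total variation regularisation one has, under source conditions, rates in the Bregman distance [3], convergence of level sets [12], and stability of the shapes [6]. For the anisotropic total variation, axis-parallel edges and finitely many Fourier data, [11] proves an $L^1$ rate that reads $\delta^{1/2}$ in our normalisation. Rates on balls of function spaces can be found in [7, 13]. On the other hand, inverse problems are typically Lipschitz stable on finite dimensional manifolds of shapes (see [1]), and there a non-convex fit converges linearly. This raises the question whether *any* convex functional recovers piecewise constant functions at a linear rate and, if not, what the best rate is.

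We answer this question for translation invariant operators that smooth by $s>0$ derivatives (Assumption 3.1), with errors measured in $L^1$. Define

$$r_s(\delta):=\begin{cases}\delta & \text{if } s<1/2 \text{ or } s>3/2,\\ \delta\sqrt{\log(1/\delta)} & \text{if } s=1/2\text{ or } s=3/2,\\ \delta^{2/(1+2s)} & \text{if } 1/2<s\le 1,\\ \delta^{2/(5-2s)} & \text{if } 1\le s<3/2.\end{cases} \tag{2}$$

We prove the following.

- On any set containing the small translates of one non-zero piecewise constant function, the worst case error of (1) with an a priori parameter is at least $c\,r_s(\delta)$. Here $\mathcal R$ is an arbitrary convex functional, which may depend on $A$, on the set, and on $\delta$. If $\mathcal R$ is translation invariant, the bound holds for the single function and for every parameter choice.
- For $s\le1$, total variation regularisation with a support constraint and $\alpha=\delta$ attains this bound on the class of piecewise constant functions with uniformly smooth, separated edges.
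- For every $s>0$, one positively homogeneous functional attains the bound on a given compact, non-degenerate, finite dimensional family of smooth shapes. On such a family, the best rate of arbitrary methods is $\delta$.

For the Radon transform in $\mathbb R^d$ and such a family, the optimal convex rate is therefore $\delta\sqrt{\log(1/\delta)}$ for $d=2$ and $d=4$, $\delta^{2/3}$ for $d=3$, and $\delta$ for $d\ge5$.

The closest earlier results we know of concern high dimensional regression with random designs. There, [4] and [20] bound the error of large classes of convex penalties from below. Lower bounds for the prediction error of a given convex penalty are derived in [2], and the design of optimal convex functionals for a given model is studied in [22]. These works do not treat convergence rates for ill-posed operator equations.

Section 2 contains an abstract lower bound (Theorem 2.3). After some Fourier estimates in Section 3, we apply it to piecewise constant functions in Section 4 (Theorem 4.1). The matching upper bounds follow in Section 5 for the total variation (Theorem 5.2) and in Section 6 for families of shapes (Theorem 6.4, the main result). Section 7 shows that convexity also causes a loss in the $L^2$ norm.

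## 2 Lower Bounds for Convex Regularisation

**Assumption 2.1.** Throughout this section we work in the following setting:

1. $X$ is a real normed space, $Y$ is a real Hilbert space, and $A\colon X\to Y$ is linear, not necessarily bounded.
2. $(\tau_h)_{h\in\mathbb R^d}$ is a group of linear isometries of $X$. For every $x\in X$ we have $\|A\tau_hx\|=\|Ax\|$, and $h\mapsto A\tau_hx$ is continuous.
3. There are $u\in X$ and $0<h_0\le1/2$ such that the set $M\subset X$ contains $\tau_hu$ whenever $|h|\le h_0$. ■

For a proper convex functional $\mathcal R\colon X\to(-\infty,+\infty]$ and $\alpha>0$, the worst case error on $M$ is

$$\mathcal E(\mathcal R,\alpha;M,\delta):=\sup\bigl\{\|x-x^\dagger\| : x^\dagger\in M,\ \|y-Ax^\dagger\|\le\delta,\ x\in\arg\min\mathcal T_{\alpha,y}\bigr\}.$$

We set it to $+\infty$ if $\mathcal T_{\alpha,y}$ has no minimiser for one of these $y$. The quantities to be compared are

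$$\mathcal E_{\rm conv}(M,\delta):=\inf_{\mathcal R,\alpha}\mathcal E(\mathcal R,\alpha;M,\delta),\qquad \mathcal E_{\rm opt}(M,\delta):=\inf_{G\colon Y\to X}\ \sup_{\substack{x^\dagger\in M\\ \|y-Ax^\dagger\|\le\delta}}\|G(y)-x^\dagger\|.$$

Both infima are taken separately for each $\delta$, the second one over all mappings $G$.

Convexity enters only through the next lemma. It rewrites the classical fact that proximal mappings are firmly non-expansive (see [14]).

**Lemma 2.2.** *Let $\mathcal R$ be proper and convex, and let $x_i$ minimise $\mathcal T_{\alpha,y_i}$, $i=1,2$. Then*

$$\|A(x_1-x_2)\|^2\le\langle y_1-y_2,A(x_1-x_2)\rangle. \tag{3}$$

*If $y_i=A(u_i-v_i)$, $e_i:=x_i-u_i$, and $g_i:=u_i+v_i$, then*

$$\langle A(u_1-u_2),A(v_1-v_2)\rangle\le-\langle A(e_1-e_2),A(g_1-g_2)\rangle. \tag{4}$$

*Proof.* Comparing $x_1$ with $x_1+t(x_2-x_1)$ and letting $t\downarrow0$, we obtain

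$$\langle Ax_1-y_1,A(x_2-x_1)\rangle+\alpha\bigl(\mathcal R(x_2)-\mathcal R(x_1)\bigr)\ge0.$$

Adding the same inequality with the indices exchanged gives (3). Write $\bar e=e_1-e_2$, and similarly $\bar u$ and $\bar v$. Then (3) reads $\langle A(\bar e+\bar v),A(\bar e+\bar u)\rangle\le0$. Expanding and dropping $\|A\bar e\|^2$ gives (4). □

We now compare solutions for translated data, as in the method of difference quotients. Let $\nu\ge0$ be a finite Borel measure on $\{|k|\le h_0\}$ that is symmetric under $k\mapsto-k$. Define

$$Q(x,g):=\frac12\int\langle A(x-\tau_kx),A(g-\tau_kg)\rangle\,d\nu(k)=\int\langle Ax,A(g-\tau_kg)\rangle\,d\nu(k),$$

where the equality follows from the symmetry of $\nu$. Let

$$[g]_\nu:=\sup_{\|x\|\le1}Q(x,g)+\int|k|\sup_{\|x\|\le1}\langle Ax,A(g-\tau_kg)\rangle\,d\nu(k).$$

**Theorem 2.3.** *Let Assumption 2.1 hold. Let $v\in X$ and $\Xi>0$ satisfy $\|Av\|\le\delta$ and $[u+v]_\nu\le\Xi$.*

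1. *With a constant $c_0>0$ depending only on $d$ and $h_0$, we have*
$$\mathcal E_{\rm conv}(M,\delta)\ge c_0\,Q(u,v)/\Xi.$$
2. *If $\mathcal R$ is proper, convex, and invariant under all $\tau_h$, then for every $\alpha>0$ every minimiser $x$ of $\mathcal T_{\alpha,A(u-v)}$ satisfies $\|x-u\|\ge Q(u,v)/\Xi$.*

*Proof.* Let $g:=u+v$, and fix $\mathcal R$ and $\alpha$ with $\varepsilon:=\mathcal E(\mathcal R,\alpha;M,\delta)<\infty$. For $|h|\le h_0$ choose a minimiser $x_h$ for the data $A\tau_h(u-v)$, and let $e_h:=x_h-\tau_hu$. Then $\|e_h\|\le\varepsilon$. By (3), the mapping $h\mapsto Ae_h$ is continuous.

Let $\psi$ be a smooth probability density supported in $\{|h|\le h_0/2\}$. We apply (4) to the indices $h+k/2$ and $h-k/2$ and integrate with respect to $\frac12\psi(h)\,dh\,d\nu(k)$. The left hand side becomes $Q(u,v)$. On the right hand side, the contributions of $e_{h+k/2}$ and $e_{h-k/2}$ agree because $\nu$ is symmetric. After a shift of $h$ we obtain

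$$Q(u,v)\le-\int\!\!\int_{|h|\le h_0}\psi(h+k/2)\,\langle A\tau_{-h}e_h,A(g-\tau_kg)\rangle\,dh\,d\nu(k).$$

With $\psi(h)$ in place of $\psi(h+k/2)$, the right hand side equals

$$-\int\psi(h)\,Q(\tau_{-h}e_h,g)\,dh\le\varepsilon\sup_{\|x\|\le1}Q(x,g).$$

Since $\|\psi(\cdot+k/2)-\psi\|_1\le C|k|$, the error of this replacement is at most $C\varepsilon$ times the second term of $[g]_\nu$. This proves the first assertion.

If $\mathcal R$ is invariant, then $\tau_kx$ is a minimiser for the data $A\tau_k(u-v)$. Applying (4) to $x$ and $\tau_kx$ and integrating with respect to $\frac12\nu$ gives $Q(u,v)\le-Q(x-u,g)\le\|x-u\|\,\Xi$. □

**Remark 2.4.** The first assertion uses only (3). It therefore holds for the most favourable selection of minimisers, and also if the subdifferential of $\mathcal R$ in the optimality condition is replaced by an arbitrary monotone operator. In a typical application, $u-v$ is a slightly blurred version of $u$. The theorem then quantifies the error that a convex method must make in order to undo this blur at every position. ■

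## 3 Smoothing Operators and Piecewise Constant Functions

From now on, $\tau_hx=x(\cdot-h)$ and $\hat x(\xi)=\int x(a)e^{-ia\cdot\xi}\,da$. The symbols $\lesssim$ and $\asymp$ denote inequalities and two-sided inequalities up to constants, which may depend on the operator and on the class of solutions.

**Assumption 3.1.** Let $d\ge1$ and $s>0$.

1. The function $m$ is even and locally integrable on $\mathbb R^d$, and $m(\xi)\ge c(1+|\xi|)^{-2s}$ for some $c>0$.
2. There is a finite signed measure $\sigma$ such that $m(\xi)=|\xi|^{-2s}\hat\sigma(\xi)$ for $\xi\ne0$.
3. The space $X=\{x\in L^1(\mathbb R^d):\int m|\hat x|^2<\infty\}$ carries the $L^1$ norm, $Y$ is a real Hilbert space, and the linear mapping $A\colon X\to Y$ satisfies
$$\|Ax\|^2=(2\pi)^{-d}\int m(\xi)|\hat x(\xi)|^2\,d\xi.\qquad ■$$

**Example 3.2.** By the projection slice theorem (see [15]), the X-ray transform in $\mathbb R^d$, $d\ge2$, satisfies the assumption with $m=c|\xi|^{-1}$ and $s=1/2$. The Radon transform satisfies it with $m=c|\xi|^{1-d}$ and $s=(d-1)/2$. In both cases $Y$ is the usual $L^2$ space. Deconvolution with $m=(1+|\xi|^2)^{-s}$ is covered for all $s>0$ and $d\ge1$, because $|\xi|^{2s}(1+|\xi|^2)^{-s}$ is the Fourier transform of a finite measure (see [19, Chpt. V, §3.2]). ■

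Assumption 3.1 implies the first two items of Assumption 2.1. Moreover, $A$ is injective, $L^1\cap L^2\subset X$, and $m(\xi)\asymp|\xi|^{-2s}$ for $|\xi|\ge1$. Plancherel's theorem, applied to mollifications of $x$, gives

$$\Bigl|\int xf\Bigr|\lesssim\|f\|_{H^s}\|Ax\|\qquad\text{for }x\in X,\ f\in H^s\cap L^\infty. \tag{5}$$

Let $(\Delta_j)_{j\ge0}$ be a Littlewood–Paley decomposition, where $\Delta_0$ localises to $|\xi|\le2$ and $\Delta_j$ to $2^{j-1}\le|\xi|\le2^{j+1}$. For $f\in L^1\cap L^\infty$, let $Nf$ be the inverse Fourier transform of $m\hat f$. Item 2 of the assumption and scaling imply that

$$\|N\Delta_jf\|_q\lesssim2^{-2sj}\|\Delta_jf\|_q\qquad\text{for }j\ge1,\ q\in\{2,\infty\}. \tag{6}$$

Also $N\Delta_0f$ is bounded, so the series $Nf=\sum_jN\Delta_jf$ converges uniformly. Applying Fubini's theorem to each term yields

$$\langle Ax,Af\rangle=\int x\,Nf\qquad\text{for }x\in X. \tag{7}$$

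We fix a smooth radial probability density $\varphi$ supported in the unit ball, and write $\varphi_\rho=\rho^{-d}\varphi(\cdot/\rho)$ and $\hat\varphi(\xi)=\Psi(|\xi|)$. Then $1-\Psi(t)\asymp\min\{1,t^2\}$.

A function is called *piecewise constant* if it belongs to $BV(\mathbb R^d)$, has compact support, takes finitely many values, and is not zero almost everywhere. No regularity of the edges is required.

**Lemma 3.3.** *For $u\in BV\cap L^\infty$ and $T>0$ we have*

$$\int_{|\xi|\ge T}|\hat u|^2\le C_d\,\|u\|_\infty\,|Du|(\mathbb R^d)\,T^{-1}. \tag{8}$$

*If $u$ is piecewise constant, then there is $K_0>1$ such that*

$$\int_{T\le|\xi|\le K_0T}|\hat u|^2\gtrsim T^{-1}\qquad\text{for }T\ge1. \tag{9}$$

*Proof.* By Plancherel's theorem,

$$I(T):=\int\min\{1,|\xi|^2/T^2\}\,|\hat u|^2\,d\xi\asymp\int\|u-\tau_ku\|_2^2\,\varphi_{1/T}(k)\,dk.$$

Since $\|u-\tau_ku\|_2^2\le2\|u\|_\infty|Du|(\mathbb R^d)|k|$, we get $I(T)\lesssim1/T$ and (8).

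Now let $u$ be piecewise constant and $0<|k|\le1$. There is an integer $n\lesssim1/|k|$ such that $u$ and $\tau_{nk}u$ have disjoint supports. Hence $2\|u\|_1\le n\|u-\tau_ku\|_1$. As $u$ takes finitely many values, it follows that

$$\|u-\tau_ku\|_2^2\gtrsim\|u-\tau_ku\|_1\gtrsim|k|. \tag{10}$$

Thus $I(T)\ge c/T$ for $T\ge1$. For $K>1$, the regions $|\xi|>KT$ and $|\xi|<T/K$ contribute at most $I(KT)+K^{-2}I(T/K)\le C/(KT)$ to $I(T)$. Choosing $K$ large gives (9) with $K_0=K^2$. □

**Lemma 3.4.** *Let $\beta\in C^\infty([0,\infty))$ satisfy $|\beta^{(n)}(t)|\le C_nt^{-1-n}$ for $t\ge1$ and all $n\ge0$. Then $\beta(|\xi|)$ is the Fourier transform of an integrable function.*

*Proof.* The derivatives of order $n$ of $\beta(|\xi|)-\beta(0)e^{-|\xi|^2}$ are bounded by $C_n'\min\{|\xi|,|\xi|^{-1}\}|\xi|^{-n}$. Decompose this function smoothly into pieces supported in $|\xi|\asymp2^j$, $j\in\mathbb Z$. By scaling, the inverse Fourier transform of the $j$-th piece has $L^1$ norm $O(2^{-|j|})$. □

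**Lemma 3.5.** *Let $u$ be piecewise constant and $L_\rho f:=f-\varphi_\rho*f$. Assume that $q=\infty$, or that $q=2$ and $s<1$, and put $\gamma:=2s+1/q$. For $0<\rho,|k|\le1/2$ the following hold:*

1. *$\|N(u-\tau_ku)\|_q\lesssim|k|$ if $\gamma>1$, and $\|N(u-\tau_ku)\|_q\lesssim|k|\log(1/|k|)$ if $\gamma=1$.*
2. *$\|NL_\rho^2u\|_q\lesssim\rho^\gamma$ if $\gamma<4$.*
3. *$\|NL_\rho u\|_q\lesssim\rho^{\min\{\gamma,2\}}$, with an additional factor $\sqrt{\log(1/\rho)}$ if $q=\gamma=2$.*

*Proof.* Let $f_j:=N\Delta_ju$. Boundedness of $u$ and (8) give $\|\Delta_ju\|_q\lesssim2^{-j/q}$. By (6) and Bernstein's inequality,

$$\|\nabla^nf_j\|_q\lesssim2^{j(n-\gamma)}\qquad\text{for }j\ge1,\ n\ge0.$$

For $n\ge1$ this also holds with $j=0$. Indeed, $m$ is integrable on $\{|\xi|\le2\}$, and for $s<1$ we have $m^2|\xi|^2\lesssim m$ there.

Since $\|f-\tau_kf\|_q\le|k|\|\nabla f\|_q$ and $\|L_\rho f\|_q\lesssim\rho^2\|\nabla^2f\|_q$, we obtain

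$$\|f_j-\tau_kf_j\|_q\lesssim\min\{1,2^j|k|\}\,2^{-j\gamma},\qquad\|L_\rho^nf_j\|_q\lesssim\min\{1,(2^j\rho)^{2n}\}\,2^{-j\gamma}\quad(n=1,2).$$

Summation over $j$ proves everything except item 3 for $\gamma=2$. In that case, if $q=2$, we use almost orthogonality and sum the squares. If $q=\infty$, then $s=1$, and $NL_\rho$ has the multiplier $\rho^2\hat\sigma(\xi)\beta(\rho|\xi|)$ with $\beta(t)=(1-\Psi(t))/t^2$. By Lemma 3.4, it is the convolution with a measure of total variation $O(\rho^2)$. □

## 4 Lower Bounds for Piecewise Constant Functions

**Theorem 4.1.** *Let Assumption 3.1 hold, let $u$ be piecewise constant, and let $0<h_0\le1/2$. There is $c>0$ such that the following hold for all sufficiently small $\delta$:*

1. *If $M\subset X$ contains $\tau_hu$ for all $|h|\le h_0$, then $\mathcal E_{\rm conv}(M,\delta)\ge c\,r_s(\delta)$.*
2. *There is $y^\delta$ with $\|y^\delta-Au\|\le\delta$ such that $\|x-u\|_1\ge c\,r_s(\delta)$ for every translation invariant, proper, convex $\mathcal R$, every $\alpha>0$, and every minimiser $x$ of $\mathcal T_{\alpha,y^\delta}$.*

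*Proof.* By Theorem 2.3, it suffices to find $\nu$, $v$ and $\Xi\ge[u+v]_\nu$ with $\|Av\|\le\delta$ and $Q(u,v)/\Xi\gtrsim r_s(\delta)$. All our measures $\nu$ will have mass at most one. Let $Lf:=\int(f-\tau_kf)\,d\nu(k)$, denote by $\ell\ge0$ the multiplier of $L$, and put

$$J_n:=(2\pi)^{-d}\int m\,\ell^n|\hat u|^2\,d\xi.$$

Then $\|AL^nu\|^2=J_{2n}$ and $Q(u,L^nu)=J_{n+1}$. Define moreover

$$\Xi_q(g):=\|NLg\|_q+\int|k|\,\|N(g-\tau_kg)\|_q\,d\nu(k).$$

By (7) we have $[g]_\nu\le\Xi_\infty(g)$. The functional $\Xi_q$ is sublinear and satisfies $\Xi_q(Lg)\le2\Xi_q(g)$ and $\Xi_q(g)\le3\|Ng\|_q$.

*Case 1: $|s-1|>1/2$.* Take $\nu=\varphi_{h_0}$ and $v=\delta u/\|Au\|$. Then $Q(u,v)\asymp\delta$ and $\Xi_\infty(u+v)\lesssim1$.

In the next two cases we use $\nu=\varphi_\rho$ with a small $\rho$. Then $L=L_\rho$ and $\ell(\xi)\asymp\min\{1,\rho^2|\xi|^2\}$, and Lemma 3.3 implies that

$$\rho^{2s+1}\lesssim J_n\lesssim\sum_{j\ge0}\min\{1,(2^j\rho)^{2n}\}\,2^{-j(2s+1)}. \tag{11}$$

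*Case 2: $1/2<s<3/2$.* For later use we admit both values of $q$ from Lemma 3.5. Let $\lambda:=\rho^{\min\{\gamma,2\}-\gamma}$, except that $\lambda:=\sqrt{\log(1/\rho)}$ if $q=\gamma=2$. Take $v:=\lambda L^2u$. By (11),

$$\|Av\|\asymp\lambda\rho^{s+1/2},\qquad Q(u,v)\asymp\lambda\rho^{2s+1}.$$

We have $1<\gamma<4$ and $\rho^2\lesssim\lambda\rho^\gamma$. Lemma 3.5 therefore gives $\Xi_q(u)\lesssim\lambda\rho^\gamma$ and $\Xi_q(v)\le3\lambda\|NL^2u\|_q\lesssim\lambda\rho^\gamma$. Consequently,

$$\|Av\|\lesssim\lambda\rho^{s+1/2},\qquad Q(u,v)/\Xi\gtrsim\rho^{1-1/q}\quad\text{with }\Xi:=C\lambda\rho^\gamma\ge\Xi_q(u+v). \tag{12}$$

Now let $q=\infty$. Then $\lambda\rho^{s+1/2}$ equals $\rho^{s+1/2}$ for $s\le1$ and $\rho^{5/2-s}$ for $s\ge1$. Thus $\|Av\|\le\delta$ if $\rho$ is a small multiple of $r_s(\delta)$, and the assertion follows.

*Case 3: $s=3/2$.* Take $v:=Lu$. By (9), every annulus $T\le|\xi|\le K_0T$ with $1\le T\le1/(K_0\rho)$ contributes at least $c\rho^4$ to $J_2$. Together with (11), this gives

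$$\|Av\|^2=Q(u,v)=J_2\asymp\rho^4\log(1/\rho).$$

By Lemma 3.5, $\Xi_\infty(u+v)\le3\Xi_\infty(u)\lesssim\rho^2$. We choose $\rho^2$ as a small multiple of $\delta/\sqrt{\log(1/\delta)}$. Then $\|Av\|\le\delta$, and the lower bound is of order $\rho^2\log(1/\rho)\asymp r_s(\delta)$.

*Case 4: $s=1/2$.* Here we blur at all scales between $\rho$ and $h_0$ simultaneously. Let

$$\nu:=\rho\int_\rho^{h_0}\varphi_t\,\frac{dt}{t^2},\qquad v:=Lu.$$

Then

$$\ell(\xi)=\rho\int_\rho^{h_0}\bigl(1-\Psi(t|\xi|)\bigr)\frac{dt}{t^2}=\rho|\xi|\bigl(\beta(\rho|\xi|)-\beta(h_0|\xi|)\bigr),\qquad\beta(t):=\int_t^\infty\frac{1-\Psi(t')}{t'^2}\,dt'.$$

The first expression shows that $\ell(\xi)\lesssim\min\{1,\rho|\xi|\}$ everywhere, and that $\ell(\xi)\gtrsim\rho|\xi|$ for $2/h_0\le|\xi|\le1/\rho$. By Lemma 3.3, each annulus $T\le|\xi|\le K_0T$ in this range contributes an amount of order $\rho^2$ to $J_2$. All remaining frequencies together contribute $O(\rho^2)$. Hence

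$$\|Av\|^2=Q(u,v)=J_2\asymp\rho^2\log(1/\rho).$$

The second expression shows that $NL$ has the multiplier $\rho\,\hat\sigma(\xi)\bigl(\beta(\rho|\xi|)-\beta(h_0|\xi|)\bigr)$. The function $\beta$ satisfies the conditions of Lemma 3.4, and so $\|NLu\|_\infty\lesssim\rho$, with no logarithmic factor. Moreover, Lemma 3.5 gives

$$\int|k|\,\|N(u-\tau_ku)\|_\infty\,d\nu(k)\lesssim\rho\int_\rho^{h_0}\log(1/t)\,dt\lesssim\rho.$$

Thus $\Xi_\infty(u+v)\le3\Xi_\infty(u)\lesssim\rho$. We choose $\rho$ as a small multiple of $\delta/\sqrt{\log(1/\delta)}$. Then $\|Av\|\le\delta$, and the lower bound is of order $\rho\log(1/\rho)\asymp r_s(\delta)$. □

## 5 Total Variation Regularisation

In this section we assume that $s\le1$. Fix an open ball $\Omega\subset\mathbb R^d$, and let

$$\mathcal R_{TV}(x):=\begin{cases}|Dx|(\mathbb R^d)&\text{if }x\in BV(\mathbb R^d)\text{ vanishes outside }\Omega,\\+\infty&\text{else.}\end{cases}$$

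The corresponding Tikhonov functional has a minimiser in $X$. Indeed, a minimising sequence has a subsequence $(x_n)$ that converges in $L^1$ to some $x$. The functions $\sqrt m\,\hat x_n$ are bounded in $L^2$ and converge pointwise, hence weakly. Thus $x\in X$ and $Ax_n\rightharpoonup Ax$, and lower semi-continuity applies.

For $B\ge1$ and $w:=1/B$, let $\mathcal C_B$ be the class of all piecewise constant functions $u^\dagger$ with the following properties:

- We have $|u^\dagger|\le B$ and $\operatorname{supp}u^\dagger\subset\Omega$.
- The function $u^\dagger$ jumps across a compact hypersurface $\Gamma$ without boundary and is locally constant elsewhere.
- The signed distance $t$ to $\Gamma$, taken positive on the side where $u^\dagger$ is larger, is of class $C^3$ on $U_{4w}$, and its derivatives of orders one to three are bounded by $B$.

Here $U_a:=\{\operatorname{dist}(\cdot,\Gamma)<a\}$. The hypersurface may have several components, and for $d=1$ it is a finite set.

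For $0<\rho\le1/2$, let $\Lambda_s(\rho)$ equal $1$ if $s<1/2$, $\sqrt{\log(1/\rho)}$ if $s=1/2$, and $\rho^{1/2-s}$ if $1/2<s\le1$. For $S$ in a bounded subset of $BV\cap L^\infty$ we have, using (8),

$$\|S-\varphi_\rho*S\|_1\lesssim\rho,\qquad\|\varphi_\rho*S\|_{H^s}^2\lesssim\sum_{j\ge0}\frac{2^{j(2s-1)}}{(1+2^j\rho)^2}\lesssim\Lambda_s(\rho)^2. \tag{13}$$

We use the standard construction of a subgradient by extension of the normal field (cf. [18]). Choose $\zeta\in C_c^\infty(-4w,4w)$ with $0\le\zeta\le1$, $\zeta(0)=1$, $\zeta\ge1/4$ on $[-3w,3w]$, and $\zeta\le1/2$ outside $(-w,w)$. The field $V:=\zeta(t)\nabla t$, extended by zero, satisfies

$$|V|\le1,\qquad\|\operatorname{div}V\|_{H^1}\lesssim1,\qquad-\int u^\dagger\operatorname{div}V=|Du^\dagger|(\mathbb R^d).$$

The associated Bregman distance is $\mathcal D(x):=|Dx|(\mathbb R^d)+\int x\operatorname{div}V$.

**Proposition 5.1.** *Let Assumption 3.1 hold with $s\le1$. Uniformly in $u^\dagger\in\mathcal C_B$, $x\in X$ with $\mathcal R_{TV}(x)<\infty$, and $0<\rho\le1/2$, we have*

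$$\|x-u^\dagger\|_1\lesssim\mathcal D(x)+\Lambda_s(\rho)\|A(x-u^\dagger)\|+\rho.$$

*Proof.* All terms converge under mollification of $x$. We may therefore assume that $x$ is smooth and supported in a fixed ball $\Omega'$ containing $\overline\Omega$ and $U_{4w}$. Let $e:=x-u^\dagger$ and $\eta:=\mathcal D(x)+\|Ae\|$. With $\partial_tx:=\nabla t\cdot\nabla x$ we have pointwise

$$|\nabla x|-V\cdot\nabla x\ge(1-\zeta(t))|\nabla x|+2\zeta(t)(\partial_tx)_-,$$

where $\zeta(t)$ is read as zero outside $U_{4w}$. Consequently,

$$\int_{\mathbb R^d\setminus U_w}|\nabla x|+\int_{U_{3w}}(\partial_tx)_-\le2\mathcal D(x). \tag{14}$$

We first estimate $e$ away from the edges. Cover $\Omega'\setminus U_{2w}$ by a bounded number of balls $B(a,w)$ with centres in this set. These balls do not meet $U_w$, so $u^\dagger$ is constant on each of them. The Poincaré inequality, (14), and (5) give

$$\|e\|_{L^1(B(a,w))}\lesssim\int_{B(a,w)}|\nabla x|+\Bigl|\int e\,\tau_a\varphi_w\Bigr|\lesssim\eta.$$

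Hence

$$\|e\|_{L^1(\mathbb R^d\setminus U_{2w})}\lesssim\eta. \tag{15}$$

On $U_{3w}$ we use normal coordinates $(a,t)\in\Gamma\times(-3w,3w)$. Their Jacobian is bounded above and below in terms of $B$ and $d$. In particular, the area of $\Gamma$ is uniformly bounded. Let $u^-(a)<u^+(a)$ be the traces of $u^\dagger$, and put

$$b(a):=\int_{-3w}^{3w}(\partial_tx)_-(a,t)\,dt+\frac1w\int_{2w<|t|<3w}|e(a,t)|\,dt.$$

By (14) and (15), $\int_\Gamma b\lesssim\eta$. For $|t|<2w$ we compare $x(a,t)$ with the means of $x(a,\cdot)$ over $(2w,3w)$ and over $(-3w,-2w)$. This gives

$$u^-(a)-b(a)\le x(a,t)\le u^+(a)+b(a). \tag{16}$$

Define $S:=-\operatorname{sgn}t$ on $U_{2w}$ and $S:=0$ elsewhere. On $U_{2w}$, inequality (16) implies that $|e|-Se\le2b$ and $|e|\le2B+b$. Together with (15), we get

$$\int(|e|-Se)\lesssim\eta,\qquad\int(|e|-2B)_+\lesssim\eta.$$

With $S_\rho:=\varphi_\rho*S$, it follows that

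$$\|e\|_1\le\int S_\rho e+\int(S-S_\rho)e+C\eta\le\int S_\rho e+2B\|S-S_\rho\|_1+C'\eta.$$

The function $S$ is uniformly bounded in $BV\cap L^\infty$. The assertion now follows from (5) and (13). □

**Theorem 5.2.** *Let Assumption 3.1 hold with $s\le1$, and let $\mathcal C_B\neq\emptyset$. Then*

$$\mathcal E(\mathcal R_{TV},\delta;\mathcal C_B,\delta)\asymp\mathcal E_{\rm conv}(\mathcal C_B,\delta)\asymp r_s(\delta)\qquad\text{as }\delta\to0.$$

*The same holds for every subset of $\mathcal C_B$ that contains all small translates of one of its elements.*

*Proof.* The class $\mathcal C_B$ contains all small translates of each of its elements, so the lower bounds follow from Theorem 4.1.

For the upper bound we first argue as in [3]. Let $u^\dagger\in\mathcal C_B$ and $\|y-Au^\dagger\|\le\delta$, let $x$ minimise $\mathcal T_{\delta,y}$, and put $e:=x-u^\dagger$. Comparison with $u^\dagger$ and (5) give

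$$\tfrac12\|Ax-y\|^2+\delta\,\mathcal D(x)\le\tfrac12\delta^2+\delta\int e\operatorname{div}V\le\tfrac12\delta^2+C\delta\|Ae\|.$$

Hence $\|Ae\|\lesssim\delta$ and $\mathcal D(x)\lesssim\delta$. Now apply Proposition 5.1, with $\rho=\delta$ if $s\le1/2$ and $\rho=\delta^{2/(1+2s)}$ otherwise. □

**Remark 5.3.** For binary images, the edges need not be smooth. Let $M$ consist of indicator functions of subsets of $\Omega$ with uniformly bounded perimeter, and let $\mathcal R$ be the constraint $0\le x\le\chi_\Omega$. Then $\|Ae\|\le2\delta$, $|e|\le1$, and $|e|=Se$ with $S=\chi_\Omega-2u^\dagger$. Such sign arguments are familiar from bang-bang control (see [23]). The last step in the proof of Proposition 5.1 gives $\|e\|_1\lesssim r_s(\delta)$ for $s\le1$. In this range, the optimal convex rate is thus the same for the translates of a single ball as for all sets of bounded perimeter. ■

## 6 Finite Dimensional Families of Shapes

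We now allow all $s>0$.

**Assumption 6.1.** Let $\Theta\subset\mathbb R^n$ be open, let $K\subset\Theta$ be compact, and let

$$u_\theta=\sum_{j=1}^Jc_j(\theta)\chi_{\Phi_\theta(E_j)},\qquad M=\{\lambda u_\theta:1\le\lambda\le2,\ \theta\in K\}.$$

1. The sets $E_j\subset\mathbb R^d$ are non-empty, open, and bounded, with smooth and pairwise disjoint boundaries.
2. The functions $c_j\colon\Theta\to\mathbb R\setminus\{0\}$ and $(\theta,a)\mapsto\Phi_\theta(a)$ are smooth, and each $\Phi_\theta$ is a diffeomorphism of $\mathbb R^d$.
3. The mapping $(\lambda,\theta)\mapsto\lambda u_\theta$ is injective on $(0,\infty)\times\Theta$. For every $\theta$, the distributions $u_\theta,\partial_{\theta_1}u_\theta,\dots,\partial_{\theta_n}u_\theta$ are linearly independent.
4. The set $M$ contains all small translates of one of its elements. ■

The simplest example is a ball of unknown position and density, with known or unknown radius.

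Fix a compact neighbourhood $K'\subset\Theta$ of $K$, and define

$$a_\theta:=u_\theta/\|Au_\theta\|,\qquad z_\theta:=Aa_\theta.$$

For $0<t\le1/2$, let $\omega_s(t)$ equal $t^{s-1/2}$ if $1/2<s<3/2$, $t\sqrt{\log(1/t)}$ if $s=3/2$, and $t$ if $s>3/2$. Put $\omega_s(0):=0$.

**Lemma 6.2.** *Let Assumptions 3.1 and 6.1 hold with $s>1/2$. Then $\theta\mapsto Au_\theta$ and $\theta\mapsto z_\theta$ are continuously differentiable. For $\theta,\theta'\in K'$ we have*

$$\|a_\theta-a_{\theta'}\|_1\lesssim|\theta-\theta'|\asymp\|z_\theta-z_{\theta'}\|, \tag{17}$$

*and, if $|\theta-\theta'|$ is sufficiently small,*

$$\|Dz_\theta-Dz_{\theta'}\|\lesssim\omega_s(|\theta-\theta'|). \tag{18}$$

*Proof.* All estimates below are uniform on compact subsets of $\Theta$. For a smooth function $f$, the transport theorem gives

$$\partial_{\theta_i}\int_{\Phi_\theta(E_j)}f=\int_{\partial E_j}f(\Phi_\theta(a))\,W_{ij}(\theta,a)\,d\mathcal H^{d-1}(a)$$

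with smooth functions $W_{ij}$. Thus the first derivatives of $u_\theta$ with respect to $\theta$ are measures $F$ of bounded mass that satisfy $|F|(B(a,t))\lesssim t^{d-1}$ for $t\le1$. Differentiating once more shows that the second derivatives have the form $F_0+\operatorname{div}F_1$, with measures of the same kind.

For such a measure and $T\ge1$ we have

$$\int_{|\xi|\le T}|\hat F|^2\lesssim\|\varphi_{1/T}*F\|_2^2\le\|\varphi_{1/T}*F\|_1\|\varphi_{1/T}*F\|_\infty\lesssim T.$$

Hence the first and second $\theta$-derivatives of $\hat u_\theta$ have squared $L^2$ norms $O(T)$ and $O(T^3)$ on $\{|\xi|\le T\}$. They are also bounded on $\{|\xi|\le1\}$. Since $s>1/2$, it follows that $\sqrt m\,\partial_{\theta_i}\hat u_\theta\in L^2$. For small $t=|\theta-\theta'|$ we obtain

$$\int m\,|\partial_{\theta_i}\hat u_\theta-\partial_{\theta_i}\hat u_{\theta'}|^2\lesssim\sum_{j\ge0}2^{j(1-2s)}\min\{1,4^jt^2\}\lesssim\omega_s(t)^2.$$

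Thus $\theta\mapsto\sqrt m\,\hat u_\theta\in L^2$ is continuously differentiable, and its derivative has modulus of continuity $O(\omega_s)$. By isometry the same holds for $Au_\theta$, and after normalisation for $z_\theta$. This proves (18).

Because $m>0$, item 3 of Assumption 6.1 shows that $\theta\mapsto z_\theta$ is injective and has an injective derivative. By compactness, it is bi-Lipschitz on $K'$. Finally, $u_\theta$ is Lipschitz in $L^1$, as its derivatives are measures of bounded mass. This gives (17). □

We regularise with the positively homogeneous convex functional

$$\mathcal R_{\rm at}(x):=\min\Bigl\{\mu(K'):\mu\ge0,\ x=\int_{K'}a_\theta\,d\mu(\theta)\Bigr\},\qquad\min\emptyset:=+\infty.$$

This is an atomic gauge as in [5, 21], with the atoms normalised in the data space. The mapping $\mu\mapsto\int z_\theta\,d\mu$ is weak\*-to-weak continuous and $A$ is injective. Weak\* compactness therefore shows that the minimum is attained and that the Tikhonov functional has a minimiser.

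**Proposition 6.3.** *Let Assumptions 3.1 and 6.1 hold with $s>1/2$, and let $\mathcal R=\mathcal R_{\rm at}$. There are $\eta_0,C_1>0$ with the following property. Assume that $\alpha\le\eta_0$ and $\eta:=\delta/\alpha\le\eta_0$. Let $x^\dagger\in M$ and $\|y-Ax^\dagger\|\le\delta$, and let $x$ minimise $\mathcal T_{\alpha,y}$. Then there is $\rho\in[0,1/2]$ such that*

$$\rho\le C_1\eta\,\omega_s(\rho)\qquad\text{and}\qquad\|x-x^\dagger\|_p\lesssim\alpha+(\rho+\delta)^{1/p}\quad\text{for }p\in\{1,2\}. \tag{19}$$

*Proof.* Write $x^\dagger=\kappa a_{\theta^\dagger}$ with $\theta^\dagger\in K$ and $\kappa\asymp1$. Put $z^\dagger:=z_{\theta^\dagger}$ and $x_\alpha:=(\kappa-\alpha)a_{\theta^\dagger}$. For small $\eta_0$ we have $\kappa-\alpha\asymp1$. Up to an additive constant,

$$\mathcal T_{\alpha,y}(x')=\tfrac12\|Ax'-y+\alpha z^\dagger\|^2+\alpha\bigl(\mathcal R_{\rm at}(x')-\langle z^\dagger,Ax'\rangle\bigr).$$

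The second term is non-negative, because all $z_\theta$ are unit vectors. At $x'=x_\alpha$ it vanishes, and the first term is at most $\delta^2/2$. With $\tilde z:=(y-Ax)/\alpha$, the minimality of $x$ therefore gives

$$\|\tilde z-z^\dagger\|\le\eta,\qquad\|A(x-x_\alpha)\|\le2\delta,\qquad\mathcal R_{\rm at}(x)\lesssim1. \tag{20}$$

Let $\mu$ be a measure that realises $\mathcal R_{\rm at}(x)$. It is non-zero by (20). Let $\rho$ be the diameter of its support.

Optimality with respect to $\mu$ implies that $\langle\tilde z,z_\theta\rangle\le1$ on $K'$, with equality on $\operatorname{supp}\mu$. Thus every $\theta\in\operatorname{supp}\mu$ minimises $\|\tilde z-z_\theta\|$ over $K'$. In particular, $\|\tilde z-z_\theta\|\le\eta$, and (17) gives $|\theta-\theta^\dagger|\lesssim\eta$. For small $\eta_0$, the support of $\mu$ therefore lies in a small ball in the interior of $K'$. At each of its points, $\tilde z-z_\theta$ is orthogonal to the range of $Dz_\theta$.

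We now use the two-point argument from the theory of sets of positive reach (see [8]). Choose $\theta,\theta'\in\operatorname{supp}\mu$ with $|\theta-\theta'|=\rho$. Since $z_\theta$ and $z_{\theta'}$ have the same distance from $\tilde z$,

$$\|z_{\theta'}-z_\theta\|^2=2\langle\tilde z-z_\theta,z_{\theta'}-z_\theta\rangle=2\bigl\langle\tilde z-z_\theta,\ z_{\theta'}-z_\theta-Dz_\theta(\theta'-\theta)\bigr\rangle.$$

By (17) and (18), this implies $\rho^2\lesssim\eta\,\rho\,\omega_s(\rho)$, which is the first inequality in (19).

Let $\kappa':=\mu(K')$. By (17),

$$\|x-\kappa'a_\theta\|_1+\|Ax-\kappa'z_\theta\|\lesssim\rho.$$

With (20) we get $\|\kappa'z_\theta-(\kappa-\alpha)z^\dagger\|\lesssim\rho+\delta$. As $z_\theta$ and $z^\dagger$ are unit vectors, it follows that

$$|\kappa'-(\kappa-\alpha)|+|\theta-\theta^\dagger|\lesssim\rho+\delta.$$

Hence $\|x-x_\alpha\|_1\lesssim\rho+\delta$. The functions $x$ and $x_\alpha$ are uniformly bounded, and $\|x_\alpha-x^\dagger\|_p\lesssim\alpha$. This proves the second inequality. □

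**Theorem 6.4.** *Let Assumptions 3.1 and 6.1 hold. Then, in the $L^1$ norm,*

$$\mathcal E_{\rm opt}(M,\delta)\asymp\delta\qquad\text{and}\qquad\mathcal E_{\rm conv}(M,\delta)\asymp r_s(\delta)\qquad\text{as }\delta\to0.$$

*The second rate is attained by a positively homogeneous functional that does not depend on $\delta$, namely $\mathcal R_{TV}$ for $s\le1$ and $\mathcal R_{\rm at}$ for $s\ge1$. In particular, a uniform linear rate on $M$ can be achieved by (1), with a convex functional and an a priori parameter, if and only if $|s-1|>1/2$.*

*Proof.* For $s>1/2$, the estimate (17) implies the Lipschitz stability

$$\|x-x'\|_1\lesssim\|A(x-x')\|\qquad\text{for }x,x'\in M, \tag{21}$$

which is a result of the type established in [1]. For $s\le1/2$ we have $m\gtrsim(1+|\xi|^2)^{-1}$, so (21) follows from the case $s=1$. Selecting any $x\in M$ with $\|Ax-y\|\le\delta$ now shows that $\mathcal E_{\rm opt}\lesssim\delta$. Conversely, $u_\theta$ and $(1+\delta/\|Au_\theta\|)u_\theta$ are compatible with the same data, so $\mathcal E_{\rm opt}\gtrsim\delta$.

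The lower bound for $\mathcal E_{\rm conv}$ is Theorem 4.1. By compactness, $M\subset\mathcal C_B$ for suitable $\Omega$ and $B$, and Theorem 5.2 gives the upper bound for $s\le1$. For $s\ge1$ we use Proposition 6.3 with $p=1$.

- If $1\le s<3/2$, then (19) gives $\rho\lesssim(\delta/\alpha)^{2/(3-2s)}$. For $\alpha=\delta^{2/(5-2s)}$ this means $\rho\lesssim\alpha$.
- If $s=3/2$, take $\alpha=C_1\delta\sqrt{\log(1/\delta)}$. Then either $\rho=0$ or $\log(1/\rho)\ge\log(1/\delta)$, so $\rho\le\delta$.
- If $s>3/2$, take $\alpha=C_2\delta$ with $C_2>\max\{C_1,1/\eta_0\}$. Then $\rho=0$.

In each case the error is $O(\alpha)=O(r_s(\delta))$. □

**Remark 6.5.** For $s>1/2$, the functional $\mathcal R_{\rm at}$ satisfies a range condition at every $x^\dagger\in M$, with subgradient $\langle z^\dagger,A\,\cdot\,\rangle$. Its Bregman distance vanishes only on the ray through $x^\dagger$, on which $A$ is injective. For the discrete sparsity functionals treated in [9], a range condition and restricted injectivity yield a linear rate. Theorem 6.4 shows that they do not suffice once the edges can move continuously and $1/2<s\le3/2$. ■

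**Remark 6.6.** The lower bounds concern the data term in (1), and Theorem 6.4 also shows how to avoid them on $M$ by changing that term. Let $A$ be the Radon transform, and let $P$ be the filter with multiplier $(1+\omega^2)^{-1}$ in the offset variable. Then $\|P\|\le1$, and $PA$ satisfies Assumption 3.1 with order $s+2>3/2$. The convex method with data term $\frac12\|P(Ax-y^\delta)\|^2$ and the atomic functional belonging to $PA$ therefore converges linearly on $M$. ■

## 7 Rates in the $L^2$ Norm

Let $\mathcal E^{(2)}_{\rm conv}$ and $\mathcal E^{(2)}_{\rm opt}$ denote the quantities of Section 2 for the space $L^1\cap L^2$ with the $L^2$ norm.

**Theorem 7.1.** *Let Assumptions 3.1 and 6.1 hold with $s>1/2$. As $\delta\to0$, we have $\mathcal E^{(2)}_{\rm opt}(M,\delta)\asymp\delta^{1/2}$ and*

$$\mathcal E^{(2)}_{\rm conv}(M,\delta)\asymp\begin{cases}\delta^{1/(1+2s)}&\text{if }1/2<s<3/4,\\\delta^{1/(4-2s)}&\text{if }3/4<s<1,\\\delta^{1/2}&\text{if }s\ge1.\end{cases}$$

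*For $s=3/4$ we have $\delta^{2/5}(\log(1/\delta))^{-1/5}\lesssim\mathcal E^{(2)}_{\rm conv}(M,\delta)\lesssim\delta^{2/5}$. For $1/2<s<3/4$, the optimal convex rate is attained by quadratic Tikhonov regularisation on $L^2(\Omega)$, where $\Omega$ is a ball containing the supports of the elements of $M$.*

*Proof.* The upper bound for $\mathcal E^{(2)}_{\rm opt}$ follows from (21), as $M$ is bounded in $L^\infty$. Let $u\in M$ be an element whose small translates lie in $M$. By (8) and $s>1/2$, we have $\|A(u-\tau_ku)\|\lesssim|k|$. Together with (10), this gives $\mathcal E^{(2)}_{\rm conv}\ge\mathcal E^{(2)}_{\rm opt}\gtrsim\delta^{1/2}$.

For $s<1$ we apply Theorem 2.3 in the $L^2$ norm, for which $[g]_\nu\le\Xi_2(g)$. By (12) with $q=2$, we have $\mathcal E^{(2)}_{\rm conv}\gtrsim\rho^{1/2}$ whenever $\lambda\rho^{s+1/2}\le c\delta$. Here $\lambda\rho^{s+1/2}$ equals $\rho^{s+1/2}$ for $s<3/4$, $\rho^{5/4}\sqrt{\log(1/\rho)}$ for $s=3/4$, and $\rho^{2-s}$ for $s>3/4$. This proves the remaining lower bounds.

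For $3/4\le s\le1$ we use Proposition 6.3 with $p=2$ and $\alpha=\delta^{1/(4-2s)}$. Then $\rho\lesssim(\delta/\alpha)^{2/(3-2s)}=\alpha^2$ and $\delta\le\alpha^2$, so the error is $O(\alpha)$. For $s>1$ we have $\omega_s\lesssim\omega_1$, and the same argument applies with $\alpha=\delta^{1/2}$.

Finally, let $s<3/4$, and let $\mathcal R(x)=\|x\|_2^2$ on $L^2(\Omega)$ and $+\infty$ elsewhere. Minimisers exist because $A$ is bounded on $L^2(\Omega)$. For a minimiser $x$ and $e:=x-x^\dagger$, we split $x^\dagger$ into $\varphi_\rho*x^\dagger$ and a remainder. By (5) and (13),

$$\tfrac12\|Ax-y\|^2+\alpha\|e\|_2^2\le\tfrac12\delta^2-2\alpha\int x^\dagger e\le\tfrac12\delta^2+C\alpha\bigl(\rho^{1/2-s}\|Ae\|+\rho^{1/2}\|e\|_2\bigr).$$

Young's inequality gives $\alpha\|e\|_2^2\lesssim\delta^2+\alpha^2\rho^{1-2s}+\alpha\rho$. With $\rho=\delta^{2/(1+2s)}$ and $\alpha=\rho^{2s}$, we obtain $\|e\|_2\lesssim\delta^{1/(1+2s)}$. □

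## 8 Conclusion

For the operators of Assumption 3.1, we have determined the exact order of the best worst case $L^1$ error of convex Tikhonov regularisation with an a priori parameter. The result covers the finite dimensional families of shapes of Assumption 6.1 for all $s>0$, and the full class of piecewise constant functions with smooth, separated edges for $s\le1$. For $1/2\le s\le3/2$, which includes X-ray tomography, the linear rates of the discrete theory have no continuous counterpart, whichever convex functional is used. For $s\le1$, the total variation already has the optimal order.

We have not treated a posteriori parameter choices for functionals that are not translation invariant. For $s>1$, we have determined neither the rate of the total variation itself nor the optimal convex rate on infinite dimensional classes of shapes. In the $L^2$ norm, a logarithmic gap remains at $s=3/4$.
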